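# Perch with one motor: when the flapping frequency alone controls every degree of freedom of an ornithopter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ornithopter is usually steered by its tail, which stops working as the airspeed vanishes at the perch. We ask when the flapping motor can do the whole job. The model is a planar or spatial airframe with no control surface and one crank that turns in one direction. Its aerodynamics are quasi-steady, with unrestricted angle of attack, and flapping is fast: the stroke is sufficiently short, or the airframe sufficiently heavy. We give two conditions at zero airspeed. Some timing of the stroke must produce no mean load, and the flapping loads must form a controllable pair with the damping that flapping induces. If they hold and the wings move fast enough, an arbitrarily shallow modulation of that timing steers the non-averaged dynamics exactly between any two states. The vehicle can then come to rest at any point in any attitude. In the fast-flapping limit, the conditions are necessary and sufficient for stopping and starting in arbitrarily short time with bounded overshoot. A feedback that knows the timing, but no other aerodynamic or inertial data, drives the sampled state to the perch exponentially. Two flat, massless, rigid wings with skin friction and a short stroke meet both conditions in all six degrees of freedom, for almost every mass distribution of the airframe.

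## I. Introduction

Flapping flight unites propulsion and control, since a bird pushes on the air and steers with the same wings. Most bird-size ornithopters separate the two tasks. A motor turns a crank at a slowly varying frequency, and a tail steers. This arrangement is weakest in perching, because the tail force scales with the square of the airspeed, and the purpose of the maneuver is to make that airspeed small.

Hawks cope with slow flight by shortening the distance flown after stall [2]. For gliders, the loss of control authority near the perch was studied in [3], and an ornithopter was perched on a branch in [4]. Our starting point is the work of Ruiz and Acosta [1]. They minimize the perching velocity over a family of longitudinal paths, subject to a floor of 1.3 times the stall velocity. They follow the result with an adaptive controller, designed on an averaged model, that commands the tail and the flapping frequency. Two features of their formulation suggest a further question: the frequency is an input, and actuators are omitted to save weight. How much can the frequency achieve by itself?

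We ask for the following: **R1)** a single actuator, turning one way; **R2)** control of the full position, attitude and velocity, down to complete rest; **R3)** exact results for the non-averaged dynamics; and **R4)** a feedback that needs no aerodynamic coefficients. We review earlier work against these requirements.

Steering by retiming the stroke is the idea of the split-cycle method of Doman, Oppenheimer and Sigthorsson [5], [6], which is the closest precedent. It drives the two wings independently and is analyzed by averaging, so it does not cover **R1** or **R3**. The same is true of the earlier controllability study [7]. A smooth form of wingbeat modulation appears in [8], and a recent robot flies with separate timing commands for its two wings [9]. The one-propeller vehicle of [10] meets **R1**, but it hovers by spinning and so does not meet **R2**.

In swimming theory, Chambrion and Munnier [11] obtain approximate tracking of arbitrary spatial paths in a perfect fluid, using five generic deformation modes. For one input, the classical results are negative. One hinge gives no net motion in Stokes flow [12]. A mechanical system with several degrees of freedom, one force input and no other forces is not locally configuration controllable in small time [13].

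The mechanism used here is the damping created by flapping, which is proportional to the frequency and is known as a passive stabilizer of animal flight [14]. We show that it can also spread one control force over all degrees of freedom. The contributions below assume quasi-steady aerodynamics and fast flapping, in the sense of Section II.

- **C1.** Two explicit conditions, F1 and F2, imply exact steering between any two states and approximate tracking of any path of bounded speed, provided the wings move fast enough (Theorem 1). In the fast-flapping limit, they characterize the vehicles that can stop and start in arbitrarily short time with bounded overshoot (Theorem 2).
- **C2.** Under the same conditions, a controller that is given only the nominal stroke timing calibrates itself in flight. Its sampled state converges exponentially to the perch (Theorem 3).
- **C3.** The conditions hold for ordinary rigid wings of negligible mass. We give an exact design rule for a planar plunging wing, and prove that in space almost every mass distribution works (Propositions 1 and 2).

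To our knowledge, no earlier result on flapping flight covers **R1**–**R3** together. The proofs use first-order averaging [15] and the idea of Coron's return method [16], which is to linearize along a nonconstant input that leaves the state unchanged.

Section II gives the model. Section III constructs the maneuver and proves necessity, and Section IV develops the feedback. Section V checks the conditions for concrete wings, and Section VI concludes.

**Notation.** Vectors are columns and $|\cdot|$ is the Euclidean or the operator norm. Coefficients that depend on the phase $\phi$ are continuous and 1-periodic in it, and $\langle\cdot\rangle$ is the mean over $\phi$. The hat map identifies $\mathbb R^n$ with the Lie algebra of $SE(d)$, and $\operatorname{dist}$ is the associated left-invariant Riemannian distance. The letter $C$ and the symbol $\mathcal O(\cdot)$ involve constants that may change from line to line. Unless stated otherwise, they do not depend on the poses, the initial phase, or the parameters $\varepsilon,U,g,\rho$ introduced below.

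## II. Ornithopter dynamics

We treat longitudinal flight ($d=2$, with $n=3$ degrees of freedom) and spatial flight ($d=3$, $n=6$) together. All moving parts are driven by one crank, and any tail is fixed. Lengths are measured in a fixed reference unit. The variables are:

- $Y\in SE(d)$: pose of the airframe, with rotation part $R$.
- $v\in\mathbb R^n$: total linear and angular momentum in body axes, multiplied by the inverse of a fixed inertia matrix $M$. We call it the velocity.
- $\phi$: crank phase, counted in wingbeats.
- $f\ge0$: instantaneous flapping frequency, the only input.
- $\sigma:=\varepsilon f$: wing speed, where $\varepsilon\in(0,1]$ is a design parameter.

With gravity $g>0$, the Newton–Euler equations form the system $\Sigma$:

$$\dot Y=Y\,[S_\varepsilon(\phi)v+\sigma a_\varepsilon(\phi)]^\wedge,\tag{1}$$

$$\dot v=Q_\varepsilon(\phi,v,\sigma)+g\,\Gamma_\varepsilon(\phi,R),\tag{2}$$

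$$\dot\phi=\sigma/\varepsilon.\tag{3}$$

The term $\sigma a_\varepsilon$ is the recoil of the airframe, and $Q_\varepsilon$ collects the aerodynamic and gyroscopic terms. If the crank is stopped when $v=0$, the whole machine is at rest at that instant. We make two assumptions, uniformly in $\phi$ and $\varepsilon\in[0,1]$.

- **A1. Dimensionless aerodynamics.** For $\lambda>0$, $Q_\varepsilon(\phi,\lambda v,\lambda\sigma)=\lambda^2Q_\varepsilon(\phi,v,\sigma)$. The Jacobian of $Q_\varepsilon$ in $(v,\sigma)$ exists, is continuous in $\phi$, and is Lipschitz in $(v,\sigma)$.
- **A2. Fast-flapping limit.** On bounded sets, $Q_\varepsilon$, its Jacobian, $S_\varepsilon$ and $a_\varepsilon$ differ by $\mathcal O(\varepsilon)$ from their values at $\varepsilon=0$. Moreover, $S_0=I$ and $\langle a_0\rangle=0$. The function $\Gamma_\varepsilon$ is smooth in $R$, and it and its derivative in $R$ are bounded.

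Appendix A verifies A1–A2 for blade-element models in two regimes.

- *Short stroke.* The stroke amplitude is of order $\varepsilon$. The air density and the wing mass are arbitrary.
- *Heavy airframe.* The stroke is arbitrary, the wings are massless, and the ratio of air density to airframe mass is of order $\varepsilon^2$.

The conditions for perching involve only the loads near zero airspeed. Define

$$w(\phi):=Q_0(\phi,0,1),\quad \mathcal A(\phi):=-\partial_vQ_0(\phi,0,1),\quad A:=\langle\mathcal A\rangle,\quad B:=\langle ww^T\rangle.\tag{4}$$

We call $w$ the flapping load and $A$ the flapping damping. Homogeneity and Taylor's formula in $v$ give, uniformly in $\sigma\ge0$,

$$Q_0(\phi,v,\sigma)=\sigma^2w(\phi)-\sigma\mathcal A(\phi)v+\mathcal O(|v|^2).\tag{5}$$

**Remark 1.** The loads in [1] have the same quadratic scaling, because their coefficients depend on angles of attack and on the reduced frequency. That fit is limited to reduced frequencies below 2, so it excludes zero airspeed. Our models are defined at rest, and they let the frequency vary within a wingbeat.

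## III. One-motor perching maneuver

**Perching feasibility.** At rest, one wingbeat changes $v$ by $\int\sigma^2w\,dt=\varepsilon\langle\sigma w\rangle$ to leading order. This depends on how the stroke is timed. The feasibility conditions are the following.

- **F1. Neutral timing.** There is a continuous periodic function $\sigma_0(\phi)>0$ with $\langle\sigma_0w\rangle=0$. We normalize it by $\langle1/\sigma_0\rangle=1$.
- **F2. Rank.** $\operatorname{rank}\,[B,\ AB,\ \dots,\ A^{n-1}B]=n$.

For a complex vector $\ell$ we have $\ell^TB\bar\ell=\langle|\ell^Tw|^2\rangle$. The Hautus test [17] therefore says that F2 fails exactly when some complex left eigenvector $\ell^T$ of $A$ satisfies $\ell^Tw\equiv0$. In particular, F2 can hold when all the loads $w(\phi)$ are multiples of one vector.

We assume F1–F2 until we turn to their necessity.

**Maneuver kinematics.** The maneuver is a sequence of *cycles* of $N:=\lceil1/\varepsilon\rceil$ wingbeats. In a cycle that starts at phase $\phi_0$, put $s:=(\phi-\phi_0)/N\in[0,1]$. Fix a modulation depth $\delta\in(0,1)$ and define

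$$\chi(s):=64s^3(1-s)^3\in[0,1],\qquad \tau(s):=1+\tfrac12\delta\chi(s).$$

Let $\psi_1,\psi_2,\dots$ enumerate the functions $s^i\cos2\pi j\phi$ and $s^i\sin2\pi j\phi$, with integers $i,j\ge0$. For a nominal wing speed $U>0$ and a parameter $\theta\in\mathbb R^K$, the input during the cycle is

$$f=\frac U\varepsilon\,u,\qquad u:=\frac{\sigma_0(\phi)}{\tau(s)}+\chi(s)\sum_{j=1}^K\theta_j\psi_j(s,\phi).\tag{6}$$

The first term slowly sweeps the frequency, and the second retimes the individual strokes. At both ends of a cycle $u=\sigma_0(\phi)$, so the frequency is continuous when cycles are joined. For small $|\theta|$ it lies in the band

$$(1-\delta)\,U\sigma_0(\phi)\le\varepsilon f\le(1+\delta)\,U\sigma_0(\phi).\tag{7}$$

Choose a pose $Y_*$ as the center of a chart, and write $Y=Y_*\exp(y^\wedge)$. A body twist $\xi$ then gives $\dot y=E(y)\xi$, where $E$ is smooth near $0$ and $E(0)=I$. Put

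$$\nu:=v/U,\qquad e:=(y,\nu)\in\mathbb R^{2n},\qquad x:=(e,\theta),\qquad \kappa:=\varepsilon+g/U^2.$$

Let $L:=N\varepsilon=1+\mathcal O(\varepsilon)$, so that $\dot s=Uu/L$. With a prime for $d/ds$, A1 turns (1)–(3) into

$$y'=L\,E(y)\Big[\frac{S_\varepsilon\nu}{u}+a_\varepsilon\Big],\qquad \nu'=\frac Lu\Big[Q_\varepsilon(\phi,\nu,u)+\frac g{U^2}\Gamma_\varepsilon\Big],\tag{8}$$

where $\phi=\phi_0+Ns$. No approximation has been made so far.

**Averaged cycle.** Set $\varepsilon=g=0$ and $L=1$ on the right side of (8). Its first-order expansion at $x=0$ is $G_0+G_1x$, where

$$G_0=\begin{pmatrix}a_0\\ \sigma_0w/\tau\end{pmatrix},\qquad G_1x=\begin{pmatrix}(\partial E(0)y)\,a_0+\tau\nu/\sigma_0\\ -\mathcal A\nu+\chi w\sum_j\theta_j\psi_j\end{pmatrix}.\tag{9}$$

By A2 and F1, $\langle G_0\rangle=0$. The averaged linear system $e'=\langle G_1\rangle x$ is

$$y'=\tau(s)\nu,\qquad \nu'=-A\nu+\chi(s)\sum_{j=1}^K\theta_j\langle\psi_jw\rangle.\tag{10}$$

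Write its endpoint map as $e(1)=\Phi e(0)+\Psi\theta$. The matrices $\Phi$ and $\Psi$ do not depend on $Y_*$, $\phi_0$, $\varepsilon$ or $U$.

**Lemma 1.** *There is $K_0$ such that $\Psi:\mathbb R^K\to\mathbb R^{2n}$ is onto for all $K\ge K_0$.*

*Proof.* The $j$-th column of $\Psi$ does not depend on $K$. It suffices to show that a vector $(\lambda,\mu_1)$ orthogonal to all these columns is zero. Let $\mu$ solve

$$\mu'=A^T\mu-\tau\lambda,\qquad\mu(1)=\mu_1.$$

Along (10) we have $(\lambda^Ty+\mu^T\nu)'=\chi\sum_j\theta_j\langle\psi_j\mu^Tw\rangle$. Orthogonality thus means that

$$\int_0^1\!\!\int_0^1\chi(s)\,\psi_j(s,\phi)\,\mu(s)^Tw(\phi)\,d\phi\,ds=0\qquad\text{for every }j.$$

The $\psi_j$ span a dense subspace of $L^2([0,1]^2)$. Hence $\mu(s)^Tw(\phi)\equiv0$, and so $B\mu\equiv0$.

The polynomial $\tau$ has degree six. Thus $\mu^{(7)}$ solves the homogeneous adjoint equation and is annihilated by $B$. Differentiating gives $B(A^T)^i\mu^{(7)}=0$ for all $i$, so $\mu^{(7)}=0$ by F2.

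The derivatives $\tau,\tau',\dots,\tau^{(6)}$ form a basis of the polynomials of degree at most six. We can therefore write $\mu=\sum_{i=0}^6\tau^{(i)}c_i$ with constant vectors $c_i$. Comparing coefficients gives

$$\lambda=A^Tc_0,\qquad c_{i-1}=A^Tc_i\ \ (1\le i\le6),\qquad Bc_i=0\ \ (0\le i\le6).$$

It follows that $B(A^T)^ic_6=0$ for $0\le i\le6$. Since $n\le6$, F2 gives $c_6=0$. Then all the $c_i$ vanish, and so do $\lambda$ and $\mu_1$. ∎

**Remark 2.** The frequency sweep is essential in this lemma. If $\tau\equiv1$, then $(\nu+Ay)'$ lies in the range of $B$, so (10) has $n-\operatorname{rank}B$ conserved quantities. The sweep destroys them because damping acts per wingbeat, whereas displacement accumulates per unit time.

From now on $K\ge K_0$ is fixed, and constants may depend on $K$ and $\delta$.

**Exact solution.** The next lemma compares the true cycle with the averaged one. It is proved in Appendix B.

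**Lemma 2.** *There is $\rho_1>0$ with the following property. Suppose that $\kappa\le\rho_1$ and that $x=(e(0),\theta)$ satisfies $|x|\le\rho_1$. Then (7) holds, the solution of (8) satisfies $|e(s)|\le C(\kappa+|x|)$ on $[0,1]$, and*

$$e(1)=\Phi e(0)+\Psi\theta+r(x).\tag{11}$$

*For $|x|,|\tilde x|\le\rho_1$, the remainder satisfies*

$$|r(0)|\le C\kappa,\qquad|r(x)-r(\tilde x)|\le C(\kappa+|x|+|\tilde x|)\,|x-\tilde x|.\tag{12}$$

Because the remainder has a small Lipschitz constant, it can be cancelled exactly. This gives the main result.

**Theorem 1.** *Consider $\Sigma$ under A1–A2 and F1–F2, and let $\delta\in(0,1)$. There are $\varepsilon_0,C_0>0$ such that, for every $\varepsilon\le\varepsilon_0$, the following can be achieved with a continuous frequency in the band (7).*

*(a) Perching. Let $(Y_0,v_0,\phi_0)$ and $(Y_P,v_P,\phi_P)$ be any two states, with phases taken modulo 1. If $U\ge C_0(|v_0|+|v_P|+\sqrt g)$, the first is steered exactly to the second in finite time.*

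*(b) Tracking. Let $Y_R:[0,\infty)\to SE(d)$ be Lipschitz with constant $V$, and let $Y(0)=Y_R(0)$ and $|v(0)|\le V$. If $U\ge C_0(V+\sqrt g)$, then*

$$\operatorname{dist}(Y(t),Y_R(t))\le C_0\Big(\varepsilon+\frac VU+\frac g{U^2}\Big)\qquad\text{for all }t\ge0.$$

*Proof.* We first treat one cycle. Given $e_0$ and $e_1$, put $\eta:=\kappa+|e_0|+|e_1|$. Let $\Psi^+$ be a right inverse of $\Psi$, and consider the map

$$\theta\mapsto\Psi^+\big(e_1-\Phi e_0-r(e_0,\theta)\big).$$

For small $\eta$, (12) shows that it sends $0$ to a point of norm at most $C_1\eta/2$, with $C_1$ fixed. On the ball $|\theta|\le C_1\eta$ its Lipschitz constant is $\mathcal O(\eta)$. Hence there is $\eta_0>0$ such that, for $\eta\le\eta_0$, it maps this ball into itself with Lipschitz constant at most $1/2$. By (11), its fixed point defines a cycle that respects (7) and satisfies

$$e(0)=e_0,\qquad e(1)=e_1,\qquad|e(s)|\le C\eta.\tag{13}$$

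(a) First apply $u=\sigma_0$ for less than one wingbeat, until the phase equals $\phi_P$ modulo 1. This changes $\nu$ by $\mathcal O(\varepsilon)$. For small $\varepsilon_0$ and large $C_0$, each of $\kappa$, the resulting $|\nu|$, and $|v_P|/U$ is at most $\eta_0/4$.

Since $SE(d)$ is connected, the current pose is joined to $Y_P$ by finitely many steps $Y\mapsto Y\exp(y^\wedge)$ with $|y|\le\eta_0/4$. Realize each step by (13), in the chart centered at its starting pose. Prescribe zero velocity at the intermediate poses and $v_P$ at the last one. Every cycle preserves the phase modulo 1.

(b) In the cycle that starts at time $t_k$, center the chart at $Y_R(t_k)$ and take $e_1=0$. By (7), the duration of a cycle lies between two positive constant multiples of $1/U$. Each cycle after the first starts at the pose $Y_R(t_{k-1})$ with zero velocity. In every cycle we therefore have $\eta\le C(\kappa+V/U)$, which is at most $\eta_0$ for small $\varepsilon_0$ and large $C_0$. The estimate follows from (13), since the reference moves by at most $CV/U$ per cycle. ∎

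With $v_P=0$, part (a) gives a perch at exactly zero velocity, with any attitude and any wing phase. The required frequency does not depend on the location of the perch.

**Necessity of the conditions.** Call $\Sigma$ *agile* if there is a constant $C_a$ with the following property. For every $v_*\ne0$ and $T>0$ there is a wing-speed bound $\bar\sigma$ such that, for all sufficiently small $\varepsilon$ and from every pose and phase, the vehicle can perform both

- a *stop*, from $v=v_*$ to $v=0$, and
- a *start*, from $v=0$ to $v=v_*$.

Each must take time at most $T$, use a measurable input $0\le\sigma\le\bar\sigma$, and keep $|v|\le C_a|v_*|$. The inputs need not have the form (6).

**Theorem 2.** *Under A1–A2, $\Sigma$ is agile if and only if F1 and F2 hold.*

*Proof.* Suppose F1–F2 hold. For large $U$ and small $\varepsilon$, one cycle (13) performs either transfer in time $\mathcal O(1/U)$, with

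$$|v|\le C(|v_*|+g/U+\varepsilon U).$$

Choose $U$ large, put $\bar\sigma:=2U\max\sigma_0$, and then take $\varepsilon$ small. This proves agility with $C_a=2C$.

Conversely, suppose $\Sigma$ is agile. For a given $v_*$, put $V:=C_a|v_*|$, and consider a stop or a start. By (5) and A2,

$$\dot v=\sigma^2w(\phi)-\sigma\mathcal A(\phi)v+\Delta,\qquad|\Delta|\le C(V^2+g)+\mathcal O(\varepsilon).\tag{14}$$

In the rest of this proof, the constants in $\mathcal O(\varepsilon)$ may depend on $V$ and $\bar\sigma$. The constants

$$C_1:=C(V^2+g)+1,\qquad C_2:=V\max_\phi|\mathcal A(\phi)|$$

depend on neither $T$ nor $\bar\sigma$.

**Case 1: F1 fails.** The vectors $\langle\sigma_0w\rangle$, over all positive continuous $\sigma_0$, form a convex subset of $\operatorname{span}\{w(\phi)\}$ that omits $0$. Separation within this span gives a unit vector $\ell$ such that $\omega:=\ell^Tw$ is nonnegative and not identically zero. Put $c:=\langle\sqrt\omega\rangle>0$, take $v_*=\ell$, and consider the stop.

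Counting complete wingbeats gives

$$\int\sigma\sqrt\omega\,dt=\varepsilon\int\sqrt\omega\,d\phi\ \ge\ c\int\sigma\,dt-c\varepsilon.$$

By Young's inequality,

$$C_2\int\sigma\,dt\le\int\sigma^2\omega\,dt+\frac{C_2^2}{4c^2}T+C_2\varepsilon.$$

Multiply (14) by $\ell^T$ and integrate over the stop. For small $\varepsilon$ we obtain

$$1\le\Big(C_1+\frac{C_2^2}{4c^2}\Big)T+C_2\varepsilon.$$

This is false if first $T$ and then $\varepsilon$ are chosen small.

**Case 2: F2 fails.** There is a complex unit vector $\ell$ with $\ell^TA=\lambda\ell^T$ and $\ell^Tw\equiv0$. Choose a real $v_*$ with $\ell^Tv_*\ne0$. Define

$$P(\phi):=\int_0^\phi(\mathcal A-A)\,d\phi',\qquad z:=\ell^T\big(v+\varepsilon P(\phi)v\big).$$

The matrix $P$ is periodic, and $\dot v$ is bounded independently of $\varepsilon$. Hence (14) gives

$$\dot z=-\sigma\lambda z+\ell^T\Delta+\mathcal O(\varepsilon).$$

For small $\varepsilon$, the last two terms together have modulus at most $C_1$. If $\operatorname{Re}\lambda\ge0$, then $|z|$ increases at rate at most $C_1$, and we consider the start. If $\operatorname{Re}\lambda<0$, then $|z|$ decreases at rate at most $C_1$, and we consider the stop. Either way,

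$$|\ell^Tv_*|\le C_1T+\mathcal O(\varepsilon),$$

which is again false if first $T$ and then $\varepsilon$ are chosen small. ∎

## IV. Nonlinear control

The inputs of Theorem 1 depend on the full model. We now give a feedback that measures $(Y,v)$ once per cycle and uses the input (6). It needs $\sigma_0$ and the numbers $\varepsilon,U,\delta,K$, together with a step size $\rho$. It uses none of $Q_\varepsilon,\Gamma_\varepsilon,w,A$ or $M$.

Throughout this section, F1–F2 hold, $\kappa\le\rho^2$, $|v(0)|\le\rho U$, and $\rho$ is small. By (12), on any ball $|x|\le\Lambda\rho$ with $\Lambda$ fixed, the remainder $r$ is $\mathcal O(\rho^2)$ and has Lipschitz constant $\mathcal O(\rho)$.

### A. Calibration in flight

**Step 1.** Center the chart at the initial pose. Let $(\vartheta_k)$ be the finite sequence that consists of the $K$ standard unit vectors, each preceded and followed by $2n$ zero vectors. Fly one cycle with each $\theta_k=\rho\vartheta_k$, and let $e_k$ be the state at its start. Form the matrix $X$ with columns $(e_k,\theta_k)$, and the matrix $Z$ with columns $e_{k+1}$. The estimates are

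$$[\hat\Phi\ \ \hat\Psi]:=ZX^T(XX^T)^{-1}.\tag{15}$$

We check that they are well defined and accurate, by a persistent-excitation argument in the spirit of [18]. The number of cycles is fixed, so all the $e_k$ are $\mathcal O(\rho)$. Moreover $X/\rho=X_0+\mathcal O(\rho)$, where $X_0$ has columns $(\bar e_k,\vartheta_k)$ and

$$\bar e_{k+1}=\Phi\bar e_k+\Psi\vartheta_k,\qquad\bar e_0=e_0/\rho,\qquad|\bar e_0|\le1.$$

Suppose that $\alpha^T\bar e_k+\beta^T\vartheta_k=0$ for every column. A run of $2n$ zero inputs that starts at index $k_0$ gives $\alpha^T\Phi^i\bar e_{k_0}=0$ for $0\le i<2n$. By the Cayley–Hamilton theorem this holds for all $i\ge0$. Thus $\alpha^T\bar e_k=\alpha^T\Phi\bar e_k=0$ at the index $k$ where the $j$-th unit vector is applied. Column $k$ now gives $\beta_j=0$, and column $k+1$ gives $(\alpha^T\Psi)_j=0$. Hence $\beta=0$, and $\alpha=0$ by Lemma 1.

So $X_0$ has full row rank. By compactness, its least singular value is bounded below for $|\bar e_0|\le1$. Since $Z=[\Phi\ \Psi]X+\mathcal O(\rho^2)$, we conclude that

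$$[\hat\Phi\ \hat\Psi]=[\Phi\ \Psi]+\mathcal O(\rho).$$

In particular, the right inverse $\hat\Psi^+:=\hat\Psi^T(\hat\Psi\hat\Psi^T)^{-1}$ exists and is bounded. In every chart, the cycle map can now be written as

$$e(1)=\hat\Phi e(0)+\hat\Psi\theta+\tilde r(x).\tag{16}$$

On any ball $|x|\le\Lambda\rho$, the unknown residual $\tilde r$ is again $\mathcal O(\rho^2)$, with Lipschitz constant $\mathcal O(\rho)$.

### B. Guidance and adaptation

**Step 2.** Restart the cycle count. Choose waypoints $Y_0^*,Y_1^*,\dots$ at consecutive distances at most $\rho$. The first is the initial pose, and $Y_k^*=Y_P$ for all $k\ge k_P$. Cycle $k$ uses the chart centered at $Y_k^*$. In that chart, denote its initial and final states by $e_k$ and $e_k^+$.

**Step 3.** The control and adaptation laws are

$$\theta_k:=-\hat\Psi^+(\hat\Phi e_k+\hat r_k),\qquad\hat r_{k+1}:=\hat r_k+e_k^+,\qquad\hat r_0:=0.\tag{17}$$

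The estimate $\hat r_k$ accounts for gravity, the flapping ripple and the nonlinear aerodynamics together. The closed loop has the following guarantee.

**Theorem 3.** *Consider $\Sigma$ under A1–A2 and F1–F2, with $\delta\in(0,1)$ and $K\ge K_0$. There is $\rho_0>0$ such that the following holds whenever*

$$\rho\le\rho_0,\qquad\varepsilon+g/U^2\le\rho^2,\qquad|v(0)|\le\rho U.$$

*For every initial pose and every perch $Y_P$, the controller (15), (17) keeps the frequency in the band (7) and the pose within $C\rho$ of the current waypoint. At the start times $t_k$ of the cycles,*

$$\operatorname{dist}(Y(t_k),Y_P)+|v(t_k)|/U\le C\rho\,2^{-(k-k_P)},\qquad k\ge k_P.$$

*Proof.* Let $x_k:=(e_k,\theta_k)$, and let $\tilde r_k$ be the value of the residual in cycle $k$. Equations (16)–(17) give

$$e_k^+=\tilde r_k-\hat r_k,\qquad\hat r_{k+1}=\tilde r_k.$$

After calibration, $|e_0|\le\Lambda_0\rho$ for a fixed $\Lambda_0\ge4$. We show by induction that $|e_k|\le\Lambda_0\rho$ and $|\hat r_k|\le\rho/2$. These bounds imply $|x_k|\le\Lambda\rho$ for a fixed $\Lambda$. For small $\rho_0$ it follows that

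$$|\hat r_{k+1}|=|\tilde r_k|\le C\rho^2\le\rho/2,\qquad|e_k^+|\le\rho.$$

The next chart center is at distance at most $\rho$, and $\operatorname{dist}(I,\exp y^\wedge)=|y|(1+\mathcal O(|y|))$. Thus $|e_{k+1}|\le4\rho$, which completes the induction. Lemma 2 gives the claims on the frequency and the pose.

For $k\ge k_P$, every cycle has the same chart and the same initial phase modulo 1. The function $\tilde r$ is then the same in every cycle, and $e_{k+1}=e_k^+$. For $k\ge k_P+1$ we obtain

$$e_{k+1}=\tilde r(x_k)-\tilde r(x_{k-1}),\qquad\hat r_k-\hat r_{k-1}=e_k.$$

The second identity and (17) give $|x_k-x_{k-1}|\le C(|e_k|+|e_{k-1}|)$. For small $\rho_0$, the Lipschitz bound on $\tilde r$ then yields

$$|e_{k+1}|\le C\rho\,(|e_k|+|e_{k-1}|)\le\tfrac16(|e_k|+|e_{k-1}|).$$

A second induction gives $|e_k|\le2\Lambda_0\rho\,2^{-(k-k_P)}$. ∎

## V. Results

We now check F1–F2 for concrete wings, using the blade-element model of Appendix A. An element at $\mathbf r_i$ moving with velocity $\mathbf u$ feels the force $\mathbf F_i(\mathbf u)$. The matrix $J_i$ maps a body twist to the velocity of the point $\mathbf r_i$.

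**Rigid wings with a short stroke.** Let the wings be massless. To first order in $\varepsilon$, let element $i$ be displaced by $\varepsilon\sin(2\pi\phi)\,\mathbf d_i$, where $\mathbf d_i=0$ on the fuselage and tail. Assume that the force laws at $\varepsilon=0$ are odd and independent of $\phi$. An example is the flat plate with skin friction,

$$\mathbf F_i(\mathbf u)=-|\mathbf u|\,\big(c_i\mathbf u+c_i'(\mathbf n_i^T\mathbf u)\,\mathbf n_i\big),\qquad c_i>0,\quad c_i'\ge0,\tag{18}$$

where $\mathbf n_i$ is the unit normal. Define

$$b:=\sum_iJ_i^T\mathbf F_i(\mathbf d_i),\qquad D:=-\sum_iJ_i^T\,\partial\mathbf F_i(\mathbf d_i)\,J_i.$$

Oddness and homogeneity give

$$w=4\pi^2\cos(2\pi\phi)\,|\cos(2\pi\phi)|\,M^{-1}b,\qquad A=4M^{-1}D.$$

So F1 holds with $\sigma_0\equiv1$. The band (7) then surrounds a constant frequency, and the controller of Section IV needs no aerodynamic data. By the Hautus test, F2 fails exactly when

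$$D^T\zeta=\lambda M\zeta,\qquad b^T\zeta=0\tag{19}$$

has a complex solution with $\zeta\ne0$.

For the law (18), with $\mathbf d_i$ parallel to $\mathbf n_i$, we have

$$-\partial\mathbf F_i(\mathbf d_i)=|\mathbf d_i|\,\big(c_iI+(c_i+2c_i')\,\mathbf n_i\mathbf n_i^T\big).\tag{20}$$

This leads to a simple rule in the longitudinal plane.

**Proposition 1.** *Let $d=2$, and let a flat massless wing with the law (18) plunge normally to itself with a short stroke. Relative to the center of mass, let its elements lie at $(x_i,z_a)$, with the $x_i$ not all equal. Let $x_a$ be their mean with weights $c_i+c_i'$. Then F1–F2 hold if and only if $x_az_a\ne0$.*

*Proof.* Use forward velocity, vertical velocity and pitch rate as coordinates, so that $M=\operatorname{diag}(m,m,I_y)$. Put

$$j_1=(1,0,-z_a)^T,\qquad j_2=(0,1,x_a)^T,\qquad j_3=(0,0,1)^T.$$

With $\mathbf d_i=\mathbf n_i=(0,1)^T$ on the wing, (18) and (20) give $b=-\tfrac12d_2j_2$ and $D=\sum_{k=1}^3d_kj_kj_k^T$, where

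$$d_1=\sum c_i,\qquad d_2=2\sum(c_i+c_i'),\qquad d_3=2\sum(c_i+c_i')(x_i-x_a)^2.$$

All three numbers are positive, so $D$ is invertible and $\lambda\ne0$ in (19).

Suppose $x_a\ne0$, and let $\zeta$ solve (19). Since $j_2^T\zeta=0$, the second component of $D\zeta$ vanishes, and hence $\zeta_2=0$. Then $j_2^T\zeta=0$ forces $\zeta_3=0$. The remaining candidate $\zeta=(1,0,0)^T$ solves (19) exactly when $z_a=0$.

If $x_a=0$, the plane $\zeta_2=0$ is orthogonal to $b$ and invariant under $M^{-1}D$. It therefore contains a solution of (19). ∎

In space, a mirror-symmetric machine whose plane of symmetry is vertical cannot leave that plane when it starts from rest. Some asymmetry is thus unavoidable, but it need not be in the wings. Fix the body frame relative to the wings, so that $b$ and $D$ do not depend on the airframe. The inertia of the airframe is determined by ten parameters: the mass $m$, the first moment $\mathbf h$ and the symmetric inertia tensor $\mathcal I$.

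**Proposition 2.** *Let $d=3$, and consider massless rigid wings with a short stroke and odd force laws, as above. Suppose that $D$ is invertible and that the force part of $b$ is nonzero. Then F1–F2 hold for all airframes whose parameters $(m,\mathbf h,\mathcal I)$ lie outside a proper algebraic subset of $\mathbb R^{10}$.*

*These hypotheses hold for the law (18) if the moving elements are not collinear, move along their normals, and all have $\mathbf d_i$ in one open half-space. Two flat wings hinged at their roots and beating together are an example.*

*Proof.* We count dimensions over $\mathbb C$. Since $D$ is invertible, (19) implies $M\zeta\in\mathbb C\,D^T\zeta$. Write $\zeta=(\mathbf v,\mathbf q)$. Then

$$M\zeta=(m\mathbf v+\mathbf q\times\mathbf h,\ \ \mathbf h\times\mathbf v+\mathcal I\mathbf q)$$

is linear in the ten parameters. Let $k(\zeta)$ be the rank of this linear map.

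If $\mathbf q\ne0$, then $\mathcal I\mathbf q$ fills $\mathbb C^3$, and $\mathbf q\times\mathbf h$ fills the plane annihilated by $\mathbf q^T$. If $\mathbf q=0$, then $m\mathbf v$ fills a line and $\mathbf h\times\mathbf v$ fills a plane. The projective hyperplane $b^T\zeta=0$ therefore splits as follows.

| Stratum | Rank $k$ | Dimension at most |
|---|---|---|
| $\mathbf q^T\mathbf v\ne0$ | 6 | 4 |
| $\mathbf q\ne0,\ \mathbf q^T\mathbf v=0$ | 5 | 3 |
| $\mathbf q=0$ | 3 | 1 |

The second dimension bound holds because a nondegenerate quadric in $\mathbb C^6$ contains no hyperplane. The third holds because the force part of $b$ is nonzero.

For fixed $\zeta$, the condition $M\zeta\in\mathbb C\,D^T\zeta$ defines a linear space of parameters of dimension at most $11-k$. Each stratum has dimension at most $k-2$. The parameters for which (19) is solvable thus lie in a constructible set of dimension at most 9. Its Zariski closure meets $\mathbb R^{10}$ in a proper algebraic subset.

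For the second claim, (20) gives $\zeta^TD\zeta\ge\sum_ic_i|\mathbf d_i|\,|J_i\zeta|^2$ for real $\zeta$. A rigid velocity field that vanishes at three noncollinear points is zero, so $D$ is positive definite. The force part of $b$ is $-\sum_i(c_i+c_i')|\mathbf d_i|\mathbf d_i$, which is nonzero by the half-space condition. ∎

An exceptional airframe is therefore repaired by an arbitrarily light ballast. The conditions also persist for a sufficiently small positive wing mass. Indeed, recoil only perturbs $M$ and the $\mathbf d_i$, and adds a term of zero mean to $\mathcal A$. Oddness preserves F1, and F2 is an open condition.

**Remark 3.** Suppose that such wings satisfy F2 and are driven from mid-stroke by one reversible servo instead of a crank. The amplitude $\varepsilon$ is then part of the input, so the smallness assumption places no restriction on the machine. By Theorem 1, this single actuator reaches every pose and velocity exactly, and follows every Lipschitz path with arbitrarily small error. This is the opposite of the situation in Stokes flow [12].

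**Large strokes.** For a heavy airframe, Appendix A gives $A=0$. Conditions F1–F2 then say that the loads $w(\phi)$ lie in no closed half-space through the origin.

For example, take one planar plate with the law (18), acting at a distance $l>0$ from its hinge. Let it swing through the angle $\gamma=\gamma_0+\gamma_1\sin2\pi\phi$, with any $\gamma_1\ne0$. Its force, together with its moment about the hinge, is a nonzero constant multiple of

$$\cos(2\pi\phi)\,|\cos(2\pi\phi)|\;(-\sin\gamma,\ \cos\gamma,\ l)^T.$$

This vector changes sign under $\phi\mapsto\frac12-\phi$, which gives F1 with $\sigma_0\equiv1$. Its values span $\mathbb R^3$, which gives F2. One swinging plate therefore perches a sufficiently heavy planar airframe, for any stroke amplitude and hinge location.

## VI. Conclusions and future work

For fast-flapping vehicles with quasi-steady aerodynamics, two conditions at zero airspeed decide whether the flapping frequency alone allows arbitrarily quick stops and starts with bounded overshoot. When they hold and the wings are fast enough, one motor turning one way brings the vehicle exactly to rest at any pose. A self-calibrating feedback reaches the same state exponentially at the sampling times. Suitable rigid wings need neither a tail nor morphing for this, since a generic mass distribution supplies the required coupling.

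The constants $\varepsilon_0$, $C_0$ and $\rho_0$ have not been estimated. They may be unfavorable when the modulation is shallow or the rank condition nearly fails. The wings must be fast enough to support the weight at zero airspeed, so the results do not cover vehicles that cannot hover, and we make no claim about the prototype of [1]. Wake memory, wing elasticity and sensor noise are not modeled. The next steps are to include these effects and to choose the mass distribution that minimizes the power needed to perch.

## Appendix A. Blade-element model

The vehicle consists of finitely many elements with masses $m_i\ge0$ and smooth periodic positions $\mathbf r_i(\phi)$ in the body frame. If the airframe has body twist $\xi$, element $i$ has velocity

$$\mathbf u_i=J_i\xi+f\,\partial_\phi\mathbf r_i.$$

It feels a force $\mathbf F_i(\phi,\mathbf u_i)$ that is positively homogeneous of degree two in $\mathbf u_i$. The Jacobian of this force is assumed continuous in $\phi$ and uniformly Lipschitz in $\mathbf u_i$. This allows any smooth dependence on the flow direction, including stall. The dependence on $\phi$ allows feathering or folding driven by the crank.

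Assume that the locked inertia $\mathcal M(\phi):=\sum m_iJ_i^TJ_i$ is positive definite. The momentum and its balance law are

$$p=\mathcal M(\phi)\xi+f\sum_im_iJ_i^T\partial_\phi\mathbf r_i,$$

$$\dot p=\operatorname{ad}_\xi^*p+\sum_iJ_i^T\mathbf F_i(\phi,\mathbf u_i)-g\sum_im_iJ_i^TR^T\mathbf e_z.$$

Here $\operatorname{ad}_\xi^*p$ is the bilinear gyroscopic term, and $\mathbf e_z$ points upward.

**Short stroke.** Let $\mathbf r_i=\mathbf r_i^0+\varepsilon\boldsymbol\varrho_i(\phi,\varepsilon)$, with $\boldsymbol\varrho_i$ smooth and periodic in $\phi$. The force laws and their Jacobians may also vary by $\mathcal O(\varepsilon)$ on bounded sets, as they do when a hinged plate tilts. Then $\mathcal M=M+\mathcal O(\varepsilon)$ for a constant matrix $M$. With $v:=M^{-1}p$, we get $\xi=S_\varepsilon v+\sigma a_\varepsilon$, where

$$S_\varepsilon=\mathcal M^{-1}M,\qquad a_\varepsilon=-\mathcal M^{-1}\sum_im_iJ_i^T\partial_\phi\boldsymbol\varrho_i,$$

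$$Q_\varepsilon=M^{-1}\Big[\operatorname{ad}_\xi^*Mv+\sum_iJ_i^T\mathbf F_i(\phi,\,J_i\xi+\sigma\,\partial_\phi\boldsymbol\varrho_i)\Big].$$

The velocities $\xi$ and $\mathbf u_i$ are linear in $(v,\sigma)$, with coefficients that vary by $\mathcal O(\varepsilon)$. This gives A1 and the estimates in A2. At $\varepsilon=0$ the $J_i$ are constant. Hence $S_0=I$, and $a_0$ is the derivative of a periodic function, so $\langle a_0\rangle=0$.

**Heavy airframe.** Let the moving elements be massless, and multiply all aerodynamic forces by $\varepsilon^2$. Then $\mathcal M=M$, $v=\xi$, $S_\varepsilon=I$ and $a_\varepsilon=0$. Homogeneity gives

$$Q_\varepsilon=M^{-1}\Big[\operatorname{ad}_v^*Mv+\sum_iJ_i^T\mathbf F_i(\phi,\,\varepsilon J_iv+\sigma\,\partial_\phi\mathbf r_i)\Big].$$

Again A1–A2 hold, and now $\mathcal A\equiv0$.

## Appendix B. Proof of Lemma 2

Write (8) as $e'=G(s,\phi,x)$, with $x(s)=(e(s),\theta)$. Restrict $x$ to a fixed ball in which the chart is valid and (7) holds. On this ball, $u$ is bounded above and bounded away from zero.

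By A2, $G$ and $\partial_xG$ differ by $\mathcal O(\kappa)$ from their values at $\varepsilon=g=0$, $L=1$. By A1, that limiting field has a Lipschitz Jacobian in $x$. With $G_0$ and $G_1$ from (9), we therefore have $G=G_0+G_1x+\mathcal R$, where

$$|\mathcal R(s,\phi,0)|\le C\kappa,\qquad|\partial_x\mathcal R|\le C(\kappa+|x|).\tag{21}$$

These bounds are uniform in the chart center, which enters only through $\Gamma_\varepsilon$.

For fixed $s$ and $x$, define

$$H(s,\phi,x):=\int_{\phi_0}^\phi\big[G_0+(G_1-\langle G_1\rangle)x\big]\,d\phi'.$$

The integrand has zero mean, so $H$ is periodic in $\phi$ and vanishes when $\phi-\phi_0$ is an integer. It is affine in $x$ and smooth in $s$, with uniform bounds.

Along a solution, put $\tilde e:=e-H/N$. Then $\tilde e=e$ at $s=0$ and at $s=1$. Since $d\phi/ds=N$,

$$\tilde e'=\langle G_1\rangle(\tilde e,\theta)+\tilde{\mathcal R}(s,\phi,x),\tag{22}$$

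where

$$\tilde{\mathcal R}:=\mathcal R+\frac1N\big[\langle G_1\rangle(H,0)-\partial_sH-(\partial_eH)\,G\big].$$

The bracket and its derivative in $x$ are bounded, and $1/N\le\kappa$. Thus $\tilde{\mathcal R}$ also satisfies (21), and $|\tilde e-e|\le C\kappa$.

Gronwall's inequality applied to (22) gives

$$|e(s)|\le C(\kappa+|x(0)|)$$

as long as $x(s)$ stays in the fixed ball. For small $\rho_1$, this bound keeps it in the ball for all $s\in[0,1]$. Since $G$ is uniformly Lipschitz in $x$ there, any two such solutions also satisfy

$$|x(s)-\tilde x(s)|\le C|x(0)-\tilde x(0)|.$$

Finally, let $\Phi(1,s)$ be the transition matrix of (10). Variation of constants in (22) gives (11), with

$$r(x(0))=\int_0^1\Phi(1,s)\,\tilde{\mathcal R}\big(s,\phi_0+Ns,x(s)\big)\,ds.$$

The two estimates above, together with (21) for $\tilde{\mathcal R}$, give (12). ∎
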